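\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand\Im{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Rate of Convergence in Multiple SLE]{Rate of Convergence in Multiple SLE using the Noiseless Dyson Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Campbell, Luh and Margarint proved that, for $\beta=1,2$, the maps of the multiple SLE driven by $N$ Dyson particles started at the origin approach their hydrodynamic limit at rate $N^{-1/3+\eps}$. Their bound holds with overwhelming probability, uniformly on bounded time intervals and on compact subsets of the half-plane outside the hull. We give a short proof of this theorem, which yields the rate $N^{-1/2+\eps}$ and covers every $\beta\geq1$. A single application of It\^o's formula shows that the particles stay close to the solution of the same equations without noise. The rest of the argument is deterministic.
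\end{abstract}

\maketitle

\section{Introduction and main results}

Schramm-Loewner Evolution (SLE) \cite{Schramm} describes a random curve in the upper half-plane $\HH$ through a Loewner equation driven by one Brownian motion. When $N$ curves grow at once, the natural drivers repel each other. Cardy \cite{Cardy} identified them with Dyson Brownian motion (DBM), the eigenvalue process of random matrix theory \cite{Dyson}.

Let $\beta\geq 1$ and $\kappa=8/\beta$, and let $B^1,\dots,B^N$ be independent standard Brownian motions. DBM started at the origin is the solution of
\begin{equation}\label{eq:dbm}
d\lambda^i_t=\sqrt{\frac{\kappa}{N}}\,dB^i_t+b_i(\lambda_t)\,dt,
\qquad b_i(x)=\frac4N\sum_{j\neq i}\frac{1}{x^i-x^j},
\qquad \lambda_0=0 .
\end{equation}
It is a continuous adapted process which, almost surely, lies in
\[
\Delta_N=\{x\in\RR^N: x^1<\dots<x^N\}
\]
for all $t>0$ \cite[Proposition 4.3.5]{AGZ}. The multiple SLE maps are defined for $z\in\HH$ by
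\begin{equation}\label{eq:gN}
\partial_t g^N_t(z)=M^N_t\big(g^N_t(z)\big),\qquad g^N_0(z)=z,
\qquad M^N_t(z)=\frac1N\sum_{i=1}^N\frac{2}{z-\lambda^i_t}.
\end{equation}

Del Monaco and Schlei\ss inger \cite{dMS} found the hydrodynamic limit of this model. It is the Loewner chain
\begin{equation}\label{eq:ginf}
\partial_t g^\infty_t(z)=M^\infty_t\big(g^\infty_t(z)\big),\qquad g^\infty_0(z)=z,
\end{equation}
where $M^\infty$ solves the complex Burgers equation $\partial_tM^\infty_t=-2M^\infty_t\,\partial_zM^\infty_t$. For our initial condition $M_0^\infty(z)=2/z$, the solution is
\[
M^\infty_t(z)=\frac{4}{z+\sqrt{z^2-16t}},
\]
with the square root taken in $\HH$; see Hotta and Katori \cite[(3.3)]{HK}. In particular,
\begin{equation}\label{eq:quadratic}
zM^\infty_t(z)-2=2tM^\infty_t(z)^2
\qquad\text{and}\qquad \Im M^\infty_t(z)<0 .
\end{equation}
The hulls $K^N_t$ and $K^\infty_t$ consist of the points $z\in\HH$ for which \eqref{eq:gN}, respectively \eqref{eq:ginf}, has no solution in $\HH$ on the whole interval $[0,t]$.

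An event holds \emph{with overwhelming probability} if its complement has probability $O_p(N^{-p})$ for every $p>0$. For $\beta=1,2$, Campbell, Luh and Margarint \cite[Theorem 1.1]{CLM} proved that $g^N_t-g^\infty_t=O(N^{-1/3+\eps})$ with overwhelming probability, uniformly in $t\le T$ and on a compact set outside the hull. They represent the drivers at a fixed time as the eigenvalues of a Gaussian matrix. They then combine a concentration bound for the resolvent, Gaussian integration by parts, a stability estimate of O'Rourke and Vu \cite{OV}, a bound on the extreme particles, and a net in time. We prove the following stronger statement without any of these steps.

\begin{theorem}\label{thm:main}
Let $\beta\geq1$ and $T>0$, and let the DBM start at the origin. Let $G$ be a compact subset of $\HH\setminus K^\infty_T$. There is a constant $C=C(G,T)$ such that, for every $\eps>0$, with overwhelming probability $G$ is disjoint from $K_T^N$ and
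\begin{equation}\label{eq:main}
\sup_{t\in[0,T],\ z\in G}\big|g^N_t(z)-g^\infty_t(z)\big|\leq \frac{C}{N^{1/2-\eps}} .
\end{equation}

More generally, fix $\eta>0$ and let $G\subset\HH$ be any set, possibly random or unbounded, on which one of the maps $g^N_T$, $g^\infty_T$ is defined and has imaginary part at least $2\eta$. Then, with overwhelming probability, $G$ is disjoint from $K_T^N\cup K_T^\infty$ and \eqref{eq:main} holds with $C=(1+4T/\eta)e^{2T/\eta^2}$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 1.1]{CLM}. The set $G$ of that theorem is specified in \cite[Section 4]{CLM}: it is compact, and its images $g_t^N(G)$ stay in a fixed compact subset of $\HH$. As in \cite{CLM}, we make no claim up to the boundary of the hull.

The normalization \eqref{eq:dbm} is that of \cite{HK}, and it matches the Burgers equation and the matrix model used in \cite{CLM}. Equation (1) of \cite{CLM}, once its drift is given the repulsive sign, describes $\lambda_{t/2}$ instead. For these slower drivers one replaces $M_t^N$ and $M_t^\infty$ by $M_{t/2}^N$ and $M_{t/2}^\infty$ in the two Loewner equations, and our proof is unchanged.
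\end{remark}

We deduce Theorem \ref{thm:main} from an estimate on the vector fields that holds at all times and all points simultaneously.

\begin{theorem}\label{thm:field}
Let $\beta\geq1$, $N\geq 1$ and $T,\delta>0$, and let the DBM start at the origin. With probability at least $1-2Ne^{-N\delta^2/(2\kappa T)}$,
\begin{equation}\label{eq:field}
\big|M^N_t(z)-M^\infty_t(z)\big|\leq\frac{2\delta}{(\Im z)^2}+\frac{8t}{N(\Im z)^3}
\qquad\text{for all } t\in[0,T],\ z\in\HH .
\end{equation}
\end{theorem}

The idea is to compare $\lambda_t$ with the solution $x_t$ of \eqref{eq:dbm} without noise. Repulsion only pulls two ordered configurations towards each other, so $\lambda_t-x_t$ obeys the usual Gaussian tail bound for the noise alone. This gives the first term in \eqref{eq:field}. The Stieltjes transform of $x_t$ satisfies the quadratic equation in \eqref{eq:quadratic} up to an explicit error of order $1/N$, which gives the second term.

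The ingredients have a history. The coordinates of $x_t$ are rescaled zeros of a Hermite polynomial, by a theorem of Stieltjes \cite[Section 6.7]{Szego}, and they are familiar from the limit $\beta\to\infty$ \cite{DE,AKM}. Their semicircle law is classical, as is its derivation from an approximate quadratic equation; see \cite{KM}, and see \cite{VW} for the noiseless flow. The contraction property of the drift is the basis of the comparison lemmas \cite[Lemma 4.3.6]{AGZ} and \cite[Lemma 2.3]{HL}. The closest antecedents of our probabilistic step, Proposition \ref{prop:conc}, are due to Dette and Imhof \cite{DI} and to Huang, Xu and Xu \cite[Appendix C]{HXX}. The former bound the maximal distance to the Hermite zeros at a fixed time using tridiagonal matrices, and the latter use a coupling to extend the law of large numbers to all $\beta>0$. The final use of Gr\"onwall's inequality follows \cite{CLM}. Our contribution is the proof of Proposition \ref{prop:conc} along whole paths, and the observation that no other probabilistic estimate is needed.

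We do not expect the exponent $1/2$ to be optimal. By following $M^N_t$ along the characteristics of the Burgers equation, Huang and Landon \cite[Theorem 3.1]{HL} obtain a short-time local law with error $(N\Im z)^{-1}$, up to logarithms. That method is finer, but it has to control a martingale for each characteristic and then make the bounds uniform. Here there is one real local martingale, and it does not depend on $z$.

Section \ref{sec:sets} records elementary facts about the two Loewner flows. Section \ref{sec:dbm} compares DBM with the noiseless flow and proves Theorem \ref{thm:field}. Theorem \ref{thm:main} is proved in Section \ref{sec:main}.

\section{Sets outside the hulls}\label{sec:sets}

Both vector fields $M=M^N$ and $M=M^\infty$ are continuous in $(t,z)$, are holomorphic in $z\in\HH$, and satisfy
\[
\Im M_t(z)<0,\qquad |M_t(z)|\leq\frac{2}{\Im z}.
\]
For $M^N$ this is clear from the definition. For $M^\infty$, rewrite \eqref{eq:quadratic} as $M_t^\infty=2/(z-2tM_t^\infty)$. Hence a solution of \eqref{eq:gN} or \eqref{eq:ginf} has decreasing imaginary part, and it can be continued for as long as this imaginary part stays away from $0$.

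If $G\subset\HH\setminus K^\infty_T$ is compact, the positive continuous function $\Im g^\infty_T$ is at least $2\eta$ on $G$ for some $\eta=\eta(G,T)>0$. The first assertion of Theorem \ref{thm:main} is therefore a special case of the second.

\section{Comparison with the noiseless flow}\label{sec:dbm}

\subsection{Tools}
Besides It\^o's formula, we use the maximal inequality: if $X$ is a nonnegative continuous local martingale with deterministic $X_0$, then
\begin{equation}\label{eq:maximal}
\Prob\Big(\sup_{t\leq T}X_t\geq a\Big)\leq \frac{X_0}{a},\qquad a>0 .
\end{equation}
The noiseless flow comes from the classical extremal problem of Stieltjes.

\begin{lemma}\label{lem:flow}
There is $h\in\Delta_N$ such that $x_t=\sqrt t\,h$ satisfies
\begin{equation}\label{eq:flow}
\frac{d}{dt}x^i_t=\frac{x^i_t}{2t}=b_i(x_t),\qquad t>0,\quad 1\le i\le N.
\end{equation}
\end{lemma}

\begin{proof}
The function $e^{-|x|^2/4}\prod_{i<j}(x^j-x^i)^{4/N}$ is positive on $\Delta_N$ and tends to $0$ at the boundary and at infinity, so it has a maximum point $h\in\Delta_N$. Its logarithmic derivatives vanish there, which says that $b_i(h)=h^i/2$. Since $b_i(\sqrt t\,h)=b_i(h)/\sqrt t$, we obtain \eqref{eq:flow}.
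\end{proof}

The numbers $\sqrt{N/8}\,h^i$ are the zeros of the Hermite polynomial $H_N$, but we shall not need this.

\subsection{Concentration of Dyson Brownian motion}

\begin{proposition}\label{prop:conc}
Let $\beta\ge1$, let $\lambda_t$ solve \eqref{eq:dbm}, and let $x_t$ be as in Lemma \ref{lem:flow}. For all $T,\delta>0$,
\[
\Prob\Big(\max_{t\in[0,T]}\ \max_{1\leq i\leq N}|\lambda^i_t-x^i_t|\geq\delta\Big)\leq 2Ne^{-N\delta^2/(2\kappa T)} .
\]
\end{proposition}

\begin{proof}
Put $u_t=\lambda_t-x_t$. For $\theta>0$, let $c=\kappa\theta^2/(2N)$ and
\[
Z_t=e^{-ct}\sum_{i=1}^N\cosh(\theta u^i_t),\qquad
L_t=\theta\sqrt{\frac\kappa N}\sum_{i=1}^N\int_0^te^{-cs}\sinh(\theta u^i_s)\,dB^i_s .
\]
The integrands are continuous and adapted, so $L$ is a continuous local martingale. In It\^o's formula for $Z$, the derivative of $e^{-ct}$ cancels the second-order term. By \eqref{eq:dbm} and \eqref{eq:flow}, what remains for $t>0$ is
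\[
dZ_t=dL_t+\theta e^{-ct}\sum_{i=1}^N\sinh(\theta u^i_t)\big(b_i(\lambda_t)-b_i(x_t)\big)\,dt .
\]
Drop the index $t$. Since
\[
b_i(\lambda)-b_i(x)=-\frac4N\sum_{j\neq i}\frac{u^i-u^j}{(\lambda^i-\lambda^j)(x^i-x^j)},
\]
the sum in the drift of $Z$ equals
\[
-\frac4N\sum_{i<j}\frac{\big(\sinh(\theta u^i)-\sinh(\theta u^j)\big)(u^i-u^j)}{(\lambda^i-\lambda^j)(x^i-x^j)} .
\]
The numerators are nonnegative because $\sinh$ is increasing, and the denominators are positive because $\lambda,x\in\Delta_N$. Thus $Z_t-Z_s\leq L_t-L_s$ for $0<s\le t$. Letting $s\downarrow0$ and using $u_0=0$ gives
\[
0<Z_t\leq N+L_t\qquad\text{for all } t\ge0.
\]

If $|u^i_t|\geq\delta$ for some $i$ and some $t\leq T$, then $N+L_t\geq Z_t\geq\frac12e^{\theta\delta-cT}$. By \eqref{eq:maximal} for $X=N+L$, this has probability at most $2Ne^{-\theta\delta+\kappa\theta^2T/(2N)}$. Take $\theta=N\delta/(\kappa T)$.
\end{proof}

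\subsection{Proof of Theorem \ref{thm:field}}

By Proposition \ref{prop:conc}, it suffices to prove \eqref{eq:field} on the event that $|\lambda^i_t-x^i_t|<\delta$ for all $i$ and all $t\leq T$. Since $M_0^N=M_0^\infty$, we may take $t\in(0,T]$. For $z\in\HH$, set
\[
r_i=\frac1{z-x^i_t},\qquad m=\frac2N\sum_{i=1}^Nr_i .
\]
Then
\begin{equation}\label{eq:first}
|M^N_t(z)-m|\leq\frac2N\sum_{i=1}^N\frac{|\lambda^i_t-x^i_t|}{|z-\lambda^i_t|\,|z-x^i_t|}\leq\frac{2\delta}{(\Im z)^2}.
\end{equation}

Next we use $zr_i-1=x^i_tr_i$, then $x^i_t=2t\,b_i(x_t)$ from \eqref{eq:flow}, and then $r_i-r_j=(x^i_t-x^j_t)r_ir_j$, to find
\begin{align*}
zm-2=\frac{4t}{N}\sum_{i=1}^Nb_i(x_t)\,r_i
&=\frac{16t}{N^2}\sum_{i<j}\frac{r_i-r_j}{x^i_t-x^j_t}\\
&=\frac{16t}{N^2}\sum_{i<j}r_ir_j
=2tm^2-\frac{8t}{N^2}\sum_{i=1}^Nr_i^2 .
\end{align*}
Subtracting the equation in \eqref{eq:quadratic} gives
\[
\big(m-M^\infty_t(z)\big)\big(z-2tm-2tM^\infty_t(z)\big)=-\frac{8t}{N^2}\sum_{i=1}^Nr_i^2 .
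\]
Both $m$ and $M^\infty_t(z)$ lie in the lower half-plane, so the second factor on the left has imaginary part at least $\Im z$. As $|r_i|\leq1/\Im z$, we conclude that
\begin{equation}\label{eq:second}
|m-M^\infty_t(z)|\leq\frac{8t}{N(\Im z)^3}.
\end{equation}
Adding \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:field}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Section \ref{sec:sets}, it is enough to prove the second assertion, and we may assume that $\eps<1/2$. Let $\delta=N^{-1/2+\eps}$ and $C=(1+4T/\eta)e^{2T/\eta^2}$, and let $N$ be so large that $C\delta<\eta$. By Theorem \ref{thm:field}, the event \eqref{eq:field} fails with probability at most $2Ne^{-N^{2\eps}/(2\kappa T)}$, so it holds with overwhelming probability. We work on this event.

Fix $z\in G$. Let $\tau$ be the first time in $[0,T]$ at which $\Im g^N_t(z)$ or $\Im g^\infty_t(z)$ equals $\eta$, and let $\tau=T$ if there is no such time. By Section \ref{sec:sets}, $\Im z\geq2\eta$, and both solutions exist on $[0,\tau]$ with values in $\{w:\Im w\geq\eta\}$. For $t\leq\tau$, write
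\begin{align*}
g^N_t(z)-g^\infty_t(z)
&=\int_0^t\Big(M^N_s\big(g^N_s(z)\big)-M^N_s\big(g^\infty_s(z)\big)\Big)\,ds\\
&\quad+\int_0^t\big(M^N_s-M^\infty_s\big)\big(g^\infty_s(z)\big)\,ds .
\end{align*}
In the first integral we use that $M^N_s$ is $2/\eta^2$-Lipschitz on $\{w:\Im w\geq\eta\}$, and in the second we use \eqref{eq:field}. Thus $D_t=|g^N_t(z)-g^\infty_t(z)|$ satisfies
\[
D_t\leq\frac{2}{\eta^2}\int_0^t\Big(D_s+\delta+\frac{4T}{N\eta}\Big)\,ds .
\]
Since $1/N\leq\delta$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:gronwall}
D_t\leq\Big(\delta+\frac{4T}{N\eta}\Big)e^{2T/\eta^2}\leq C\delta<\eta,\qquad 0\le t\leq\tau .
\end{equation}

Imaginary parts decrease along both flows, so the hypothesis on $G$ shows that one of $\Im g^N_\tau(z)$, $\Im g^\infty_\tau(z)$ is at least $2\eta$. By \eqref{eq:gronwall}, both are then greater than $\eta$. Hence $\tau=T$, the point $z$ lies in neither $K_T^N$ nor $K_T^\infty$, and $D_t\le C\delta$ on all of $[0,T]$. Neither the event nor the constant depends on $z\in G$, so \eqref{eq:main} follows. \qed

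\end{document}
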